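# A reciprocity formula for the shape gradients of a Stokes free surface problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kasumba associated three cost functionals with a planar Stokes free surface problem and computed their shape gradients. Here all three gradients are read off from one reciprocity formula, without using shape derivatives of the states. The domain and the deformations are of class $C^{1,1}$, the fixed and free boundaries are disjoint, and the force belongs to $H^1$. Kasumba's formulas for the energy gap and the normal velocity are recovered. His formula for the normal stress functional is shown to be false as printed. A corrected formula is proved when the normal stress belongs to $H^1$ of the free boundary, which is implied by his regularity hypothesis.

*Key words and phrases.* Stokes flow, free boundary, shape gradient, Rellich identity.

## 1. Introduction

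On a steady free surface without surface tension, both the traction and the normal velocity vanish. To locate the surface numerically, one may impose part of these conditions and minimize the defect in the rest. Kasumba [10] proposed three such defects for planar Stokes flow: an energy gap $J_1$, a normal velocity functional $J_2$ and a normal stress functional $J_3$. His main result [10, Propositions 4.2, 4.4 and 4.6] expresses their shape derivatives as boundary integrals.

The proof in [10] uses the chain rule. It differentiates the boundary conditions to obtain boundary value problems for the shape derivatives of the states, and then eliminates these derivatives separately for each functional. Bouchon, Peichl, Sayeh and Touzani [1] treat an energy gap functional by deriving variational problems for the material derivatives. Rabago and Notsu [15] apply the rearrangement method of Ito, Kunisch and Peichl [9] to a different functional for the same free surface problem. For other flow problems, incompressibility has been handled by the Piola transform [5] and by a minimax argument [11].

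We use the fact that all states and adjoint states in this problem are Stokes flows with *purely normal traction* on the free boundary. Testing one such flow against another and differentiating once gives formula (16). Each of the three gradients follows by substitution. We need no boundary value problem for a derivative of a state, no derivative of the tangential stress condition, and no normal derivative of a boundary integrand.

The ingredients have well-known origins. Transport to a fixed domain is standard [8], and the use of the normal stress as a multiplier for the slip condition goes back to Verfürth [16]. Lemma 3.2 is a bilinear Rellich identity. Such identities appear in elasticity [3], in the theory of the Stokes system [4], and in the tensor form of shape derivatives [12]. Their use in the study of Dirichlet-to-Neumann maps goes back to Hörmander; see [7].

We work in the setting of the analysis in [10]: a $C^{1,1}$ domain with disjoint fixed and free boundaries, $C^{1,1}$ deformations, and an $H^1$ force. For $J_1$ and $J_2$ we obtain the formulas of [10]. The formula for $J_3$ printed in that report is false, as Section 5 shows. We prove the correct one when the normal stress is in $H^1$ of the free boundary. This holds if the state is in $H^3\times H^2$, as [10] assumes for that functional.

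Section 2 states the problem, and Section 3 solves the state equations. Section 4 proves the reciprocity formula and derives the gradients. Section 5 gives two explicit examples.

## 2. Problem set up

### 2.1. Notations

Let $\Omega\subset\mathbb R^2$ be a bounded connected domain of class $C^{1,1}$. Its boundary is the disjoint union of $\Gamma_D$ and $\Gamma_f$, each a nonempty union of boundary curves. Let $n$ be the outer normal, $\tau=(-n_2,n_1)$, and $\partial_s$ the arclength derivative in the direction $\tau$. Then $\partial_sn=\kappa\tau$ and $\partial_s\tau=-\kappa n$, with curvature $\kappa\in L^\infty$. We write $Du=(\partial_ju_i)$ and

$$
\sigma(u,p)=\alpha Du-pI,\qquad u_n=u\cdot n,\qquad u_\tau=u\cdot\tau,\qquad u\wedge v=u_nv_\tau-u_\tau v_n ,
$$

where $\alpha>0$. Thus $u\wedge v$ is the determinant of $u$ and $v$. Measures are omitted from integrals.

The spaces $H^r(\Gamma_f)$ are defined by Fourier series in arclength. Multiplication by a Lipschitz function is bounded on them for $|r|\le1$. For $\lambda\in L^2(\Gamma_f)$ and $\varphi\in H^1(\Gamma_f)$, the expression $\int_{\Gamma_f}\varphi\,\partial_s\lambda$ means $-\int_{\Gamma_f}\lambda\,\partial_s\varphi$.

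### 2.2. State problem

Throughout, $\mathcal D\supset\overline\Omega$ is a bounded domain, $f\in H^1(\mathcal D)^2$, and $g\in H^{3/2}(\Gamma_D)^2$ satisfies $\int_{\Gamma_D}g\cdot n=0$. Both states solve

$$
-\operatorname{div}\sigma(u,p)=f,\quad \operatorname{div}u=0\quad\text{in }\Omega,\qquad u=g\quad\text{on }\Gamma_D,\qquad \sigma(u,p)n=\lambda n\quad\text{on }\Gamma_f, \tag{1}
$$

with a scalar normal stress $\lambda$. Write $\phi=u_n$ on $\Gamma_f$. The traction-free state $(u_N,p_N)$ and the slip state $(u_D,p_D)$ are specified, respectively, by

$$
\lambda_N=0\qquad\text{and}\qquad \phi_D=0,\quad\int_\Omega p_D=0. \tag{2}
$$

The normalization of $p_D$ is that of [10].

### 2.3. Optimization problem

With $w=u_D-u_N$, the functionals are

$$
J_1(\Omega)=\frac\alpha2\int_\Omega|Dw|^2,\qquad J_2(\Omega)=\frac12\int_{\Gamma_f}\phi_N^2,\qquad J_3(\Omega)=\frac12\int_{\Gamma_f}\lambda_D^2 . \tag{3}
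$$

## 3. Weak formulation and solvability of the state equations

All flows below solve a traction problem with data $(F,c,b,h)$:

$$
-\operatorname{div}\sigma(u,p)=F,\quad\operatorname{div}u=c\quad\text{in }\Omega,\qquad u=b\quad\text{on }\Gamma_D,\qquad\sigma(u,p)n=h\quad\text{on }\Gamma_f. \tag{4}
$$

Let $Z=\{v\in H^1(\Omega)^2:v|_{\Gamma_D}=0\}$ and $Y=Z\times L^2(\Omega)$. A weak solution is a pair in $H^1\times L^2$ with $u=b$ on $\Gamma_D$ such that, for all $(v,q)\in Y$,

$$
E((u,p),(v,q)):=\int_\Omega\big(\alpha Du:Dv-p\operatorname{div}v-q\operatorname{div}u\big)=\int_\Omega(F\cdot v-cq)+\langle h,v\rangle_{\Gamma_f}. \tag{5}
$$

The divergence maps $H^1_0(\Omega)^2$ onto the $L^2$ functions of mean zero [6, Chapter I, §2]. Since $Z$ contains a field of nonzero flux, it maps $Z$ onto $L^2(\Omega)$. By Poincaré's inequality and Brezzi's theorem [6, Chapter I, §4], $E$ defines an isomorphism $Y\to Y^*$.

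The next lemma is classical regularity, used without proof in [10]. For completeness we include a proof by Nirenberg's translation method [14].

**Lemma 3.1.** *The map $(u,p)\mapsto(F,c,b,h)$ is an isomorphism from $H^2\times H^1$ onto $L^2(\Omega)^2\times H^1(\Omega)\times H^{3/2}(\Gamma_D)^2\times H^{1/2}(\Gamma_f)^2$.*

*Proof.* It suffices to show that the weak solution $U=(u,p)$ lies in $H^2\times H^1$, and we may assume $b=0$. Extend $h\otimes n$ to $F_1\in H^1(\Omega)^{2\times2}$. The right side of (5) becomes

$$
\ell(v,q)=\int_\Omega\big((F+\operatorname{div}F_1)\cdot v+F_1:Dv-cq\big).
$$

Let $X$ be a Lipschitz field tangent to $\partial\Omega$. Its flow $R_r$ preserves $\Omega$ and $\Gamma_D$, and satisfies $\|DR_r-I\|_\infty\le C|r|$ and $\|z\circ R_r-z\|_{L^2}\le C|r|\|z\|_{H^1}$. Changing variables, and using the last bound for $v$, $F_1$ and $c$, we get

$$
E(U\circ R_r,W)=\ell(W\circ R_{-r})+O(r)=\ell(W)+O(r)
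$$

uniformly for $\|W\|_Y\le1$. Hence $\|U\circ R_r-U\|_Y=O(r)$, so $Du\,X\in H^1$ and $\partial_Xp\in L^2$. In particular $\partial_X\sigma\in L^2$.

Near any point of $\overline\Omega$ we can take $|X|=1$. Let $m=X^\perp$. From $(\partial_X\sigma)X+(\partial_m\sigma)m=-F$ we obtain $\sigma m\in H^1$ near that point. Then $p=\alpha(c-X\cdot Du\,X)-m\cdot\sigma m$ and $\alpha Du\,m=\sigma m+pm$ are also in $H^1$ there. ∎

Let $Sh$ be the solution with data $(0,0,0,h)$, and let $Ph$ be its velocity on $\Gamma_f$. We use the following case of the interpolation theorem [13, Chapter 1]: for any linear operator $T$ bounded between both pairs of spaces on the right,

$$
\|T\|_{L^2\to H^1}\le C\max\big(\|T\|_{H^{-1/2}\to H^{1/2}},\ \|T\|_{H^{1/2}\to H^{3/2}}\big). \tag{6}
$$

Thus $P:L^2\to H^1$ is bounded. For solutions in $H^2\times H^1$ we have, on $\Gamma_f$,

$$
Du\,\tau=\partial_su,\qquad p=\alpha(c-\tau\cdot\partial_su)-h_n,\qquad\alpha Du\,n=h+pn. \tag{7}
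$$

These formulas extend the boundary value $Du\in L^2(\Gamma_f)$ continuously to all $h\in L^2(\Gamma_f)^2$. Boundary gradients are understood in this sense. They equal the usual traces whenever $(u,p)\in H^2\times H^1$.

**Lemma 3.2.** *Let $(u,p)$ and $(v,q)$ solve (4) with data $(F,0,b,h)$ and $(0,c,0,k)$, where $F\in H^1$, $b\in H^{3/2}$, $h,k\in L^2$, and $c$ is constant. Put $e=\alpha Du:Dv-F\cdot v$. For every Lipschitz field $V$ vanishing on $\Gamma_D$,*

$$
\begin{aligned}
Q(V)&:=\int_\Omega\big(e\operatorname{div}V-\sigma(u,p):(Dv\,DV)-\sigma(v,q):(Du\,DV)-v\cdot DF\,V\big)\\
&=\int_{\Gamma_f}\big(eV_n-h\cdot Dv\,V-k\cdot Du\,V\big).
\end{aligned} \tag{8}
$$

*Proof.* Both sides are continuous in $h,k\in L^2$, so we may assume $h,k\in H^{1/2}$. Both flows are then in $H^2\times H^1$. Their divergences are constant, so the product rule gives

$$
\operatorname{div}\big(\sigma(u,p)^T\partial_jv+\sigma(v,q)^T\partial_ju\big)=\alpha\,\partial_j(Du:Dv)-F\cdot\partial_jv=\partial_je+v\cdot\partial_jF .
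$$

Multiply by $V_j$, sum over $j$, and integrate by parts. ∎

The same identity lets us prescribe the normal velocity by a normal stress in $L^2$.

**Lemma 3.3.** *For $(u,p)=S(\lambda n)$, put $\Lambda\lambda=u_n+\int_\Omega p$. Then $\Lambda:L^2(\Gamma_f)\to H^1(\Gamma_f)$ is an isomorphism.*

*Proof.* The operator $K\lambda=u_n$ is bounded $H^{-1/2}\to H^{1/2}$ and $L^2\to H^1$. By (5) it is symmetric, with $\langle K\lambda,\lambda\rangle=\alpha\|Du\|_{L^2}^2$. Equation (5) also bounds $\lambda$ in $H^{-1/2}$ by $\|\sigma\|_{L^2}$. Tested on $H_0^1$, it bounds $p$ minus its mean by $\|Du\|_{L^2}$. Therefore

$$
\|\lambda\|_{H^{-1/2}}^2\le C\Big(\langle K\lambda,\lambda\rangle+\Big|\int_\Omega p\Big|^2\Big). \tag{9}
$$

Since $K\lambda$ has mean zero, $\Lambda\lambda=0$ forces both terms on the right to vanish. So $\Lambda$ is injective, and it remains to show that it is Fredholm of index zero.

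Take an orthonormal Fourier basis $\chi_j$ of $L^2(\Gamma_f)$, with $\partial_s\chi_j=i\xi_j\chi_j$. Set $A\chi_j=a_j\chi_j$, where $a_j=(1+|\xi_j|)^{1/2}$. By (9), $AKA$ is coercive on $L^2$ up to a rank one operator, so it has index zero. As $A^2:H^1\to L^2$ is an isomorphism, it suffices to show that $A^2K-AKA$ is compact. Its matrix entries satisfy

$$
|a_j(a_j-a_l)K_{jl}|\le|(\xi_j-\xi_l)K_{jl}|=|B_{jl}|,\qquad B:=\partial_sK+(\partial_sK)^* .
$$

We show that $B$ is Hilbert–Schmidt. Apply (8) to $(u,p)=S(\lambda n)$ and $(v,q)=S(\mu n)$, with $V=\tau$ on $\Gamma_f$. This gives

$$
(B\lambda,\mu)=\int_{\Gamma_f}(\mu\,\partial_su_n+\lambda\,\partial_sv_n)=\int_{\Gamma_f}\kappa(\mu u_\tau+\lambda v_\tau)-Q(V),
$$

and $|Q(V)|\le C\|\lambda\|_{H^{-1/2}}\|\mu\|_{H^{-1/2}}$ by its definition. Thus $B=\kappa T_1+(\kappa T_1)^*+T_2$, with $T_1,T_2:H^{-1/2}\to H^{1/2}$ bounded. Each $T_i$ has the form $A^{-1}MA^{-1}$ with $M$ bounded on $L^2$. It is Hilbert–Schmidt because

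$$
\sum_{j,l}\frac{|M_{jl}|^2}{a_j^2a_l^2}\le\frac12\sum_{j,l}|M_{jl}|^2(a_j^{-4}+a_l^{-4})\le\|M\|^2\sum_ja_j^{-4}<\infty .
$$

Since $\kappa$ is bounded, the proof is complete. ∎

**Remark 3.1.** Lemma 3.3 replaces the assertion in [10, Section 3] that the slip state lies in $H^2\times H^1$ on every $C^{1,1}$ domain. That regularity would give $\kappa\,u_D\cdot\tau=-n\cdot Du_D\,\tau\in H^{1/2}(\Gamma_f)$, which rules out a jump of $\kappa$ at any point where $u_D\ne0$. We therefore do not use it. See [2] on the boundary regularity that slip conditions require.

## 4. Sensitivity with respect to the domain

Let $V$ belong to

$$
\mathcal T_{ad}=\{V\in C^{1,1}(\overline{\mathcal D})^2:\ V=0\text{ on }\partial\mathcal D\cup\Gamma_D\}.
$$

For small $|t|$ put $T_t=\mathrm{id}+tV$ and $\Omega_t=T_t(\Omega)$. A functional $J$ is shape differentiable if $dJ(\Omega,V)=\frac d{dt}J(\Omega_t)|_{t=0}$ exists and is linear and continuous in $V$. A dot denotes the derivative at $t=0$.

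Set $I_t=\det DT_t$ and $D_tz=Dz\,(DT_t)^{-1}$. On $\Gamma_f$ set $\omega_t=|\tau+t\partial_sV|$ and $\nu_t=\omega_t\,n_t\circ T_t$, where $n_t$ is the normal to $\Omega_t$. For every vector $z$ we have $z\cdot\nu_t=z\wedge(\tau+t\partial_sV)$. Hence

$$
\dot I=\operatorname{div}V,\qquad \dot Dz=-Dz\,DV,\qquad\dot\omega=\partial_sV_\tau+\kappa V_n,\qquad z\cdot\dot\nu=z\wedge\partial_sV. \tag{10}
$$

Since $f\in H^1(\mathcal D)^2$, the map $t\mapsto f^t=f\circ T_t$ is differentiable in $L^2(\Omega)^2$, with $\dot f=Df\,V$ [8, Chapter 5].

### 4.1. Existence of derivatives

For either state on $\Omega_t$, let $u^t,p^t,\lambda^t$ be its velocity, pressure and normal stress composed with $T_t$. Put $\phi^t=u^t\cdot\nu_t$. After a change of variables, (1) says that $u^t=g$ on $\Gamma_D$ and, for all $(v,q)\in Y$,

$$
\int_\Omega\big(\alpha D_tu^t:D_tv-p^t\operatorname{tr}D_tv-q\operatorname{tr}D_tu^t-f^t\cdot v\big)I_t=\int_{\Gamma_f}\lambda^t\,v\cdot\nu_t . \tag{11}
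$$

**Proposition 4.1.** *For small $|t|$ both states exist uniquely. For each of them, $(u^t,p^t,\phi^t,\lambda^t)$ is differentiable at $t=0$ in $H^1(\Omega)^2\times L^2(\Omega)\times H^1(\Gamma_f)\times L^2(\Gamma_f)$.*

*Proof.* The strong form of (11) is (4) with $\sigma$ replaced by $I_t(\alpha D_tu-pI)(DT_t)^{-T}$ and $\operatorname{div}u$ by $I_t\operatorname{tr}D_tu$. Its coefficients, and also $\nu_t$, are smooth in $t$ in the Lipschitz norm. The isomorphisms given by $E$ and by Lemma 3.1 therefore persist for small $t$, with inverses smooth in $t$.

It follows that $(u_N^t,p_N^t)$ is differentiable in $H^2\times H^1$. Let $S_t$ and $P_t$ be the transported versions of $S$ and $P$. By (6), $P_t:L^2\to H^1$ is smooth in $t$. So is the operator

$$
\Lambda_t\lambda=u\cdot\nu_t+\int_\Omega p\,I_t,\qquad (u,p)=S_t(\lambda\nu_t).
$$

By Lemma 3.3 it is invertible for small $t$. Define

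$$
\lambda_D^t=-\Lambda_t^{-1}\Big(\phi_N^t+\int_\Omega p_N^tI_t\Big),\qquad(u_D^t,p_D^t)=(u_N^t,p_N^t)+S_t(\lambda_D^t\nu_t). \tag{12}
$$

These functions are differentiable as claimed, solve (11), and satisfy $\phi_D^t+\int_\Omega p_D^tI_t=0$. The total flux $\int_{\Gamma_f}\phi_D^t$ is zero, so both summands vanish, which is (2).

Finally, testing the difference of two slip states with itself shows that their velocities agree. The normalization then fixes the pressure. ∎

### 4.2. Shape derivatives of cost functionals

The difference of the two states has data $(0,0,0,\lambda_Dn)$ and normal velocity $-\phi_N$. Testing it with itself on $\Omega_t$, and changing variables in (3), gives

$$
J_1(\Omega_t)=-\frac12\int_{\Gamma_f}\lambda_D^t\phi_N^t, \tag{13}
$$

$$
J_2(\Omega_t)=\frac12\int_{\Gamma_f}\frac{(\phi_N^t)^2}{\omega_t}, \tag{14}
$$

$$
J_3(\Omega_t)=\frac12\int_{\Gamma_f}(\lambda_D^t)^2\omega_t . \tag{15}
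$$

All three are differentiable at $t=0$ by Proposition 4.1. The next lemma evaluates the derivatives.

**Lemma 4.1 (reciprocity).** *Let $(u,p,\phi,\lambda)$ be either state. Let $(v,q)$ solve (4) with data $(0,c,0,\mu n)$, where $\mu\in L^2(\Gamma_f)$ and $c$ is constant. For the traction-free state assume $c=0$. Then*

$$
\int_{\Gamma_f}(\mu\dot\phi-v_n\dot\lambda)=\int_{\Gamma_f}\Big((f\cdot v-\alpha Du:Dv+c\lambda)V_n+(V\wedge v)\,\partial_s\lambda+(V\wedge u)\,\partial_s\mu\Big). \tag{16}
$$

*Proof.* Add the term $c\int_\Omega p^tI_t$, which is zero, to the left side of (11), and differentiate at $t=0$.

The terms in $\dot p$ cancel because $\operatorname{div}v=c$. Since $\dot u\in Z$, the terms in $\dot u$ give $\int_\Omega\sigma(v,q):D\dot u=\int_{\Gamma_f}\mu\,\dot u\cdot n$. By (10), the remaining volume terms are exactly $Q(V)$ with $F=f$. Thus

$$
\int_{\Gamma_f}\mu\,\dot u\cdot n+Q(V)=\int_{\Gamma_f}(\dot\lambda v_n+\lambda\,v\cdot\dot\nu).
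$$

Insert $\dot\phi=\dot u\cdot n+u\cdot\dot\nu$ and (8) to obtain

$$
\int_{\Gamma_f}(\mu\dot\phi-v_n\dot\lambda)=\int_{\Gamma_f}\Big(-eV_n+\lambda\,(n\cdot Dv\,V+v\cdot\dot\nu)+\mu\,(n\cdot Du\,V+u\cdot\dot\nu)\Big).
$$

For $z=u$ or $z=v$, splitting $V$ into its components gives

$$
n\cdot Dz\,V=V_n(\operatorname{div}z-\tau\cdot\partial_sz)+V_\tau\,n\cdot\partial_sz=V_n\operatorname{div}z-V\wedge\partial_sz .
$$

By (10), therefore, $n\cdot Dz\,V+z\cdot\dot\nu=V_n\operatorname{div}z-\partial_s(V\wedge z)$. This proves (16). ∎

Each gradient $G_i$ below belongs to $H^{-1}(\Gamma_f)$. Hence $\int_{\Gamma_f}G_iV_n$ is linear and continuous in $V\in\mathcal T_{ad}$, and only the formulas remain to be checked. We write $\nabla_\Gamma\lambda=\tau\,\partial_s\lambda$.

#### 4.2.1. Shape derivative of $J_1$

**Proposition 4.2.** *Under the assumptions of Section 2, $J_1$ is shape differentiable, and $dJ_1(\Omega,V)=\int_{\Gamma_f}G_1V_n$ with*

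$$
G_1=\frac\alpha2|Dw|^2+\alpha Du_N:Dw-f\cdot w-u_D\cdot\nabla_\Gamma\lambda_D .
$$

*Proof.* Take $v=w$ in (16), so that $c=0$, $\mu=\lambda_D$ and $v_n=-\phi_N$. Do this for both states and add. By (13), and since $u_N+w+u_D=2u_D$,

$$
-2\,dJ_1=\int_{\Gamma_f}(\lambda_D\dot\phi_N+\phi_N\dot\lambda_D)=\int_{\Gamma_f}\Big(\big(2f\cdot w-\alpha D(u_N+u_D):Dw\big)V_n+2(V\wedge u_D)\,\partial_s\lambda_D\Big).
$$

Now use $u_N+u_D=2u_N+w$ and $V\wedge u_D=V_n\,u_D\cdot\tau$. ∎

#### 4.2.2. Shape derivative of $J_2$

Let the adjoint state $(v_N,q_N)$ solve (4) with data $(0,0,0,\phi_Nn)$.

**Proposition 4.3.** *Under the assumptions of Section 2, $J_2$ is shape differentiable, and $dJ_2(\Omega,V)=\int_{\Gamma_f}G_2V_n$ with*

$$
G_2=f\cdot v_N-\alpha Du_N:Dv_N+u_N\cdot\nabla_\Gamma\phi_N-\frac\kappa2\phi_N^2 .
$$

*Proof.* By (14) and (10),

$$
dJ_2=\int_{\Gamma_f}\Big(\phi_N\dot\phi_N-\frac12\phi_N^2(\partial_sV_\tau+\kappa V_n)\Big).
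$$

Evaluate the first term by (16), with $v=v_N$, $\mu=\phi_N$ and $V\wedge u_N=V_n\,u_N\cdot\tau-V_\tau\phi_N$. The terms containing $V_\tau$ add up to $-\frac12\partial_s(\phi_N^2V_\tau)$, whose integral is zero. The others are $G_2V_n$. ∎

#### 4.2.3. Shape derivative of $J_3$

Assume $\lambda_D\in H^1(\Gamma_f)$. This holds if $(u_D,p_D)\in H^3\times H^2$, because $\lambda_D=n\cdot\sigma(u_D,p_D)n$ and $n$ is Lipschitz.

The adjoint state $(v_D,q_D)$ is a solution of (4) with data $(0,c,0,\mu_Dn)$, where $\mu_D\in L^2(\Gamma_f)$, such that

$$
v_D\cdot n=-\lambda_D\ \text{ on }\Gamma_f,\qquad c=-\frac1{|\Omega|}\int_{\Gamma_f}\lambda_D . \tag{17}
$$

To construct it, let $(v_0,q_0)$ have data $(0,c,0,0)$. The function $\lambda_D+v_0\cdot n$ lies in $H^1(\Gamma_f)$ and has mean zero. Hence $\mu_D=-\Lambda^{-1}(\lambda_D+v_0\cdot n)$ and $(v_D,q_D)=(v_0,q_0)+S(\mu_Dn)$ satisfy (17). As for the slip state, $v_D$ is unique, and $\mu_D$ is unique up to a constant.

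**Proposition 4.4.** *In addition to the assumptions of Section 2, let $\lambda_D\in H^1(\Gamma_f)$. Then $J_3$ is shape differentiable, and $dJ_3(\Omega,V)=\int_{\Gamma_f}G_3V_n$ with*

$$
G_3=f\cdot v_D-\alpha Du_D:Dv_D+v_D\cdot\nabla_\Gamma\lambda_D+u_D\cdot\nabla_\Gamma\mu_D+\frac\kappa2\lambda_D^2+c\lambda_D .
$$

*Proof.* By (15) and (10),

$$
dJ_3=\int_{\Gamma_f}\Big(\lambda_D\dot\lambda_D+\frac12\lambda_D^2(\partial_sV_\tau+\kappa V_n)\Big).
$$

Evaluate the first term by (16) with $v=v_D$. Here $V\wedge v_D=V_n\,v_D\cdot\tau+V_\tau\lambda_D$ and $V\wedge u_D=V_n\,u_D\cdot\tau$. The terms containing $V_\tau$ add up to $\frac12\partial_s(\lambda_D^2V_\tau)$, whose integral is zero. The others are $G_3V_n$. ∎

**Remark 4.1.** We compare these gradients with [10, (85)–(87)].

(i) Since $\lambda_D=-(p_D-p_N)+\alpha\,n\cdot\partial_nw$, our $G_1$ is [10, (85)].

(ii) With $\operatorname{div}_\Gamma z=\tau\cdot\partial_sz$, incompressibility gives

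$$
u_N\cdot\nabla_\Gamma\phi_N=\operatorname{div}_\Gamma(\phi_Nu_N)+\phi_N\,n\cdot\partial_nu_N .
$$

So our $G_2$ is [10, (86)].

(iii) The adjoint problem [10, (72)] imposes both $\operatorname{div}v_D=0$ and $v_D\cdot n=-\lambda_D$. It is therefore solvable only when $c=0$. In that case, with $\mathcal R=\sigma(u_D,p_D)n$, formula [10, (87)] equals

$$
G_3+\mathcal R\cdot\partial_n\mathcal R+\operatorname{div}_\Gamma\big(\mathcal R(-p_DI+\alpha\nabla u_D)\big). \tag{18}
$$

Its derivation inserts $v_D$, at [10, (81)], into an identity established only for tangential test fields. Example 1 shows that the two extra terms do not cancel.

## 5. Examples

Let $\Omega=\{1/2<|x|<1\}$, with $\Gamma_f$ the outer circle, and let $g=0$. Take $V\in\mathcal T_{ad}$ with $V=x$ near $\Gamma_f$. Then $V_n=\kappa=1$, and $\Omega_t$ is the annulus of outer radius $R=1+t$.

### 5.1. Example 1

Let $f=(1,0)$. On every $\Omega_t$ the slip state is $u_D=0$, $p_D=x_1$. Hence $J_3(\Omega_t)=\frac\pi2R^3$ and

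$$
dJ_3(\Omega,V)=\frac{3\pi}2 .
$$

On $\Gamma_f$ we have $\lambda_D=-x_1$, $c=0$, $v_D\cdot n=x_1$ and $f+\nabla_\Gamma\lambda_D=x_1n$. Proposition 4.4 gives $G_3=\frac32x_1^2$, whose integral is $3\pi/2$.

In (18), $\mathcal R=-x_1n$, and each extra term equals $x_1^2$ for any unit extension of $n$. The formula of [10] thus gives $7\pi/2$. All data are smooth and the adjoint problem of [10] is solvable, so this disproves [10, Proposition 4.6] as printed.

### 5.2. Example 2

Let $f=x$. Then $u_D=0$ and $p_D=\frac12|x|^2-\frac14(R^2+\frac14)$, so

$$
J_3(\Omega_t)=\frac\pi{16}R\Big(R^2-\frac14\Big)^2 .
$$

With $\beta=3/16$, its derivative at $R=1$ is $\pi(\beta+\beta^2)$.

Here $\lambda_D=-\beta$ and $c=1/2$, so the adjoint problem of [10] has no solution. Proposition 4.4 gives $G_3=\beta+\frac12\beta^2-\frac12\beta$, whose integral is $\pi(\beta+\beta^2)$, as required.

## Conclusions

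On planar $C^{1,1}$ domains with disjoint fixed and free boundaries, the three shape gradients are the cases $v=w$, $v=v_N$ and $v=v_D$ of the reciprocity formula (16). The first two agree with [10]. The third, proved for $\lambda_D\in H^1(\Gamma_f)$, corrects both the adjoint problem and the gradient given there. Free boundaries that meet a wall, as in the second numerical experiment of [10], are covered neither by the analysis there nor by this paper.
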